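# Sharp frequency bounds for quasi-periodic sampling and sample-based detectability of analytic systems on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many frequencies a quasi-periodic sampling schedule needs in order to preserve exponential incremental integral input/output-to-state stability (i-iIOSS) for all analytic systems of a given order. The systems are forward complete and evolve on a compact subset of $\mathbb R^n$, $n\ge2$. Inputs and process disturbances are small, with a bound that depends on the system and the schedule. The schedule is a periodic clock whose phase is modulated by an analytic waveform with $N$ independent base frequencies. We prove that $N\le n-1$ never suffices, whereas $N=n$ suffices for almost every trigonometric polynomial waveform of sufficiently high degree. For a sum of sinusoids, the exact number required is $2n-2$. Both positive results allow arbitrarily slow sampling and arbitrarily small modulation.

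## 1 Introduction

Some outputs, such as hormone concentrations, can be measured only rarely. Krauss, Lopez and Müller [1] introduced a detectability notion for this situation in continuous time, following their discrete-time work [2]. It replaces the output integral in i-iIOSS [3] by a sum over the sampling times. Its exponential version makes moving horizon estimation (MHE) robustly stable.

The main difficulty is to find sampling times for which this property holds. For linear systems, [1] applies the sample counts of [4,5], which demand a rate that grows with the oscillation frequencies of the nondecaying modes. For nonlinear systems, the sufficient condition of [1] concerns all pairs of trajectories, and detectability of the example there is checked by simulation.

For linear systems, irregularity can replace speed. Kreisselmeier [6] constructed a periodically repeated, nonequidistant pattern that preserves observability of all linear systems up to a given order. Park and Sahai [7] used nonuniform sampling to remove aliasing in intermittent Kalman filtering. Nonlinear results typically require fast sampling [8,9] or a generic system [10,11]. The closest one is Sontag's theorem [12]: for a given analytic system of order $n$, almost every choice of $2n+1$ times separates all distinguishable states. Its exceptional set depends on the system, and it gives no estimate uniform along an infinite schedule. Recent work treats nonuniform delay embeddings of linear systems [13] and noise amplification at singular schedules of a given nonlinear system [14].

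Here the schedule is fixed first. It must work for every exponentially i-iIOSS analytic system of order $n$ on a compact set, in the setting of Section 2 and for small inputs and process disturbances. We measure its irregularity by the number $N$ of frequencies that modulate its phase, and obtain two exact thresholds.

| Waveform | Some system loses detectability | Every system retains it |
|---|---|---|
| Freely chosen | $N\le n-1$, for every waveform | $N\ge n$, for generic waveforms |
| Sum of $N$ sinusoids | $N\le 2n-3$ | $N\ge 2n-2$ |

Section 3 proves the lower bounds and Section 4 the matching upper bounds. Since a pair of states has $2n$ coordinates, a dimension count suggests that about $2n$ frequencies are needed. The reduction to $n$ uses the fact that an output difference has separated variables. Section 5 gives an explicit schedule and shows that neither analyticity nor the restriction on the inputs can be dropped.

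*Notation:* We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, $B_r$ for the open ball of radius $r$ about the origin, and $\mathbb S^{n-1}$ for the unit sphere. Analytic means real analytic, and submanifolds are embedded. A point of $\mathbb T^{N+1}$ or $\mathbb R^{N+1}$ is written $\theta=(\theta_0,\theta')$. The derivative in a direction $e$ is $\partial_e$.

## 2 Preliminaries and setup

The systems under study have the form
$$\dot x=f(x,u,w),\qquad y=h(x)+v, \tag{1}$$
with state in $\mathcal X\subset\mathbb R^n$, $n\ge2$. The input $u$ and disturbance $w$ are measurable with values in $\mathcal U\subset\mathbb R^m$ and $\mathcal W\subset\mathbb R^q$, and $v$ is measurement noise. The number of outputs is arbitrary. The symbol $\Delta$ denotes the difference between two trajectories with the same $u$.

**Assumption 1.** The sets $\mathcal X,\mathcal U,\mathcal W$ are compact, $0\in\mathcal U$, $0\in\mathcal W$, and $\mathcal X$ is forward invariant for (1). There is an open set $\mathcal O\supset\mathcal X$ such that $f$ is $C^1$ on $\mathcal O\times\mathbb R^m\times\mathbb R^q$, the maps $f_0=f(\cdot,0,0)$ and $h$ are analytic on $\mathcal O$, and the flow $\varphi_t:\mathcal O\to\mathcal O$ of $f_0$ exists for all $t\ge0$.

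**Definition 2 (Clock).** A clock with $N\ge0$ frequencies consists of a vector $\bar\omega=(\omega_0,\omega)\in\mathbb R_{>0}\times\mathbb R^N$ with rationally independent entries and an analytic waveform $\psi:\mathbb T^N\to\mathbb R$ with $\psi(0)=0$ and $\omega_0+\omega^\top\nabla\psi>0$. Its sampling times $0=t_0<t_1<\cdots$ solve
$$\omega_0t_j+\psi(\omega t_j)=2\pi j. \tag{2}$$

The carrier $\omega_0$ is not counted in $N$. The gaps lie between two positive constants, and $|t_j-2\pi j/\omega_0|\le\max|\psi|/\omega_0$. The sampling set of [1, Definition 2] is the family $K$ of shifted schedules $K_i=\{t_j-t_{i-1}:j\ge i\}$. It is contained in the family
$$K_\theta=\{t>0:\theta+t\bar\omega\in\Gamma\},\qquad \Gamma=\{\theta\in\mathbb T^{N+1}:\theta_0+\psi(\theta')=0\}.$$
The linear flow with velocity $\bar\omega$ is transversal to $\Gamma$.

**Definition 3 (Exponential i-iIOSS [1]).** For a measure $\mathfrak m$ on $(0,\infty)$ and constants $c,\eta,r>0$, consider the estimate
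$$|\Delta x(t)|^r\le c\Big(e^{-\eta t}|\Delta x(0)|^r+\int_0^te^{-\eta(t-\tau)}|\Delta w|^r\,d\tau+\int_{(0,t]}e^{-\eta(t-\tau)}\big(|\Delta y|^r+|\Delta v|^r\big)\,d\mathfrak m\Big) \tag{3}$$
for all pairs of trajectories in $\mathcal X$ and all $t\ge0$. The system is exponentially i-iIOSS if (3) holds for Lebesgue measure and some constants. It is sample-based exponentially i-iIOSS if (3) holds, with common constants, for the counting measures of all $K_i$.

**Definition 4 (Safe clock).** A clock is safe in dimension $n$ if, for every exponentially i-iIOSS system of order $n$ satisfying Assumption 1, there is $\epsilon>0$ such that the system restricted to $|u|,|w|\le\epsilon$ is sample-based exponentially i-iIOSS with $r=2$.

To treat nearby and distant states together, let $\mathcal B$ be the closure of
$$\Big\{\Big(x_1,x_2,\tfrac{x_1-x_2}{|x_1-x_2|}\Big):x_1,x_2\in\mathcal X,\ x_1\ne x_2\Big\}$$
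in $\mathcal X\times\mathcal X\times\mathbb S^{n-1}$. For $b=(x_1,x_2,\nu)\in\mathcal B$ with $x_1\ne x_2$, put
$$\xi(t,b)=\frac{\varphi_tx_1-\varphi_tx_2}{|x_1-x_2|},\qquad \zeta(t,b)=\frac{h(\varphi_tx_1)-h(\varphi_tx_2)}{|x_1-x_2|}.$$
For $x_1=x_2$, put $\xi=D\varphi_t(x_1)\nu$ and $\zeta=D(h\circ\varphi_t)(x_1)\nu$. Both functions are continuous on $[0,\infty)\times\mathcal B$, and $\xi$ never vanishes. The following perturbation lemma is proved in the appendix.

**Lemma 5.** Let Assumption 1 hold. Let $\mathfrak M$ consist either of Lebesgue measure or of the counting measures of all $K_\theta$. Suppose that, for some $T,c_0>0$,
$$|\xi(T,b)|\le\tfrac14+c_0\Big(\int_{(0,T)}|\zeta(\tau,b)|^2\,d\mathfrak m\Big)^{1/2}\qquad(b\in\mathcal B,\ \mathfrak m\in\mathfrak M). \tag{4}$$
Then there is $\epsilon>0$ such that (3) holds for $|u|,|w|\le\epsilon$, with $r=2$ and common constants for all $\mathfrak m\in\mathfrak M$.

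## 3 Lower bounds on the number of frequencies

The counterexample divides the phases of the clock between two invariant tori of one system. Their outputs agree exactly when the clock ticks.

**Theorem 6 (Unsafe clocks).** Suppose that $\psi(\beta_1,\beta_2)=\psi_1(\beta_1)+\psi_2(\beta_2)$, where $\beta_i\in\mathbb T^{N_i}$, $0\le N_1\le n-1$ and $0\le N_2\le n-2$. Then there is a system $\dot x=f_0(x)+w$, $y=h(x)+v$ with these properties:

1. The maps $f_0,h$ are analytic on $\mathbb R^n$, the sets $\mathcal X,\mathcal W$ are closed balls, and Assumption 1 holds.
2. The system is exponentially i-iIOSS.
3. Two noise-free trajectories stay a positive distance apart and have equal outputs at every $t_j$.

In particular, no clock with $N\le n-1$ is safe in dimension $n$. Neither is a clock with $\psi(\beta)=\sum_{i=1}^Na_i\sin\beta_i$ and $N\le2n-3$.

**Proof.** Split $\omega=(\omega^{(1)},\omega^{(2)})$ accordingly. Give $\mathbb T^{N_1}$ and $\mathbb T^{1+N_2}$ the linear flows with velocities $\omega^{(1)}$ and $(\omega_0,\omega^{(2)})$, and the outputs
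$$h_1(\beta_1)=e^{-\mathrm i\psi_1(\beta_1)},\qquad h_2(\beta_0,\beta_2)=e^{\mathrm i(\beta_0+\psi_2(\beta_2))}$$
in $\mathbb C=\mathbb R^2$. Let $Z_i$ be the quotient of the $i$th torus by the closed group of translations that preserve $h_i$. It is a torus of dimension at most $n-1$, possibly a point. The flow and output descend to it, and all forward orbits are dense.

Output trajectories separate the points of $Z=Z_1\sqcup Z_2$. Indeed, two points of one $Z_i$ with equal outputs differ, by density, by a translation preserving $h_i$, so they coincide. A continuous argument of the output is bounded in time on $Z_1$ and unbounded on $Z_2$. Similarly, a tangent vector with identically zero linearized output generates translations preserving $h_i$, so it is zero.

The torus $\mathbb T^j$ embeds analytically in $\mathbb R^{j+1}$ as an iterated hypersurface of revolution. We may therefore regard $Z$ as a compact analytic submanifold of $B_1\subset\mathbb R^n$. By Cartan's theorems [15], analytic functions on a closed analytic submanifold extend to $\mathbb R^n$, and its ideal is generated near each point by finitely many global analytic functions vanishing on it. Extend the vector field and output to $\tilde f,\tilde h$. By compactness, there is also an analytic vector-valued function $\rho$ with
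$$\rho^{-1}(0)\cap\overline{B_2}=Z,\qquad \ker D\rho(x)=T_xZ\quad(x\in Z).$$
Set
$$f_0(x)=\tilde f(x)-\kappa|\rho(x)|^2x,\qquad h(x)=\big(\tilde h(x),\rho(x),|\rho(x)|^2x\big).$$
For large $\kappa$, the field points strictly inward on the spheres of radii 1 and 2. Assumption 1 then holds with $\mathcal X=\overline{B_1}$, $\mathcal O=B_2$ and a small ball $\mathcal W$.

If two distinct points of $\mathcal X$ have the same value of $h$, both lie in $Z$. If $Dh(x)\nu=0$ with $x\in\mathcal X$ and $\nu\ne0$, then $x\in Z$ and $\nu\in T_xZ$. Hence $\zeta(\cdot,b)\not\equiv0$ for every $b\in\mathcal B$. By compactness, $\int_0^T|\zeta|^2d\tau$ has a positive minimum on $\mathcal B$ for some $T$. This gives (4), and Lemma 5 yields the second claim after shrinking $\mathcal W$.

The trajectories starting at the origins of $Z_1$ and $Z_2$ remain in these disjoint compact sets. By (2), their outputs agree at each $t_j$. The last two assertions follow by taking $N_2=0$ and by splitting the sum of sinusoids, respectively. ∎

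The third property also rules out the general, nonexponential form of sample-based i-iIOSS in [1, Definition 3].

## 4 Safe clocks and sample-based i-iIOSS

### 4.1 Sufficient conditions

To reach $N=n$, we must exclude waveforms that split as in Theorem 6. Let $J\psi$ be the vector of all partial derivatives of $\psi$ of orders $1,\dots,n+1$, with one entry for each multi-index.

**Definition 7 (Rich waveform).** The waveform $\psi$ is $(n,D)$-rich if no nonzero real polynomial $P$ of degree at most $D$ satisfies $P(J\psi)\equiv0$ on $\mathbb T^N$.

**Lemma 8.** Fix $n,D,N\ge1$. In every sufficiently high degree, all trigonometric polynomials outside a proper algebraic subset are $(n,D)$-rich.

**Proof.** Let $P_1,\dots,P_M$ be the monomials of degree at most $D$. They are linearly independent, so $\det(P_j(J_i))\ne0$ for suitable vectors $J_1,\dots,J_M$. Fix distinct $\gamma_1,\dots,\gamma_M\in\mathbb T^N$. Hermite interpolation gives a trigonometric polynomial with $J\psi(\gamma_i)=J_i$ for all $i$. In its degree and all higher degrees, $\det(P_j(J\psi(\gamma_i)))$ is thus a nonzero polynomial in the Fourier coefficients. Wherever it is nonzero, $\psi$ is rich. ∎

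Richness is unchanged by adding a constant to $\psi$ or multiplying it by a nonzero number. It is therefore compatible with Definition 2 and with arbitrarily small modulation.

**Theorem 9 (Safe clocks).** For each $n\ge2$ there is an integer $D_n\ge1$ such that a clock is safe in dimension $n$ under either of the following conditions:

- **(a)** $N\ge n$ and $\psi$ is $(n,D_n)$-rich.
- **(b)** $N\ge2n-2$ and the functions $\partial_1\psi,\dots,\partial_N\psi$ are linearly independent.

By Theorem 6, neither bound on $N$ can be lowered. The conclusion gives [1, Assumption 7] for the restricted system. The MHE of [1, Section 4], run on this clock with a sufficiently long horizon, is therefore robustly globally exponentially stable for that system.

The proof considers two kinds of motion, each coupled to the clock. In both, $z=(x_1,x_2,\theta)$, and the flow $S_t$ sends $x_1$ to $\varphi_tx_1$ and $\theta$ to $\theta+t\bar\omega$. For an analytic $g:\mathcal O\to\mathbb R$, we also define a function $\delta g$ of $z$.

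- **Pairs.** The space is $\mathcal M=\mathcal O\times\mathcal O\times\mathbb T^{N+1}$, the point $x_2$ moves to $\varphi_tx_2$, and $\delta g=g(x_1)-g(x_2)$.
- **Tangents.** The space is $\mathcal M=\mathcal O\times\mathbb S^{n-1}\times\mathbb T^{N+1}$, the vector $x_2$ moves to $D\varphi_t(x_1)x_2/|D\varphi_t(x_1)x_2|$, and $\delta g=Dg(x_1)x_2$.

In both cases,
$$\delta(g\circ\varphi_t)=c_t\cdot(\delta g\circ S_t), \tag{5}$$
where $c_t$ is positive and analytic and equals 1 at $t=0$. Let $\Sigma=\{z\in\mathcal M:\theta\in\Gamma\}$.

**Proposition 10.** For a suitable $D_n$, the following holds under (a) or (b). Let $\mu$ be an ergodic invariant probability measure for $S_t$ with compact support $\Omega$. If $\delta g$ vanishes on $\Omega\cap\Sigma$, it vanishes on $\Omega$.

We first deduce the theorem by a standard passage from ergodic averages to uniform bounds (cf. [16]).

**Proof of Theorem 9.** On $\mathcal B\times\mathbb T^{N+1}$, consider the continuous semiflow
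$$\hat S_t(b,\theta)=\big(\varphi_tx_1,\varphi_tx_2,\xi(t,b)/|\xi(t,b)|,\theta+t\bar\omega\big).$$
The function $\lambda(b,\theta)=\nu^\top\partial_t\xi(0,b)$ is continuous, and
$$\log|\xi(T,b)|=\int_0^T\lambda(\hat S_t(b,\theta))\,dt. \tag{6}$$
Put $\Lambda_T(b,\theta)=\sum_{\tau\in K_\theta\cap(0,T)}|\zeta(\tau,b)|^2$. By transversality, each sampling time in $(0,T)$ persists and moves continuously with $\theta$. Hence $\Lambda_T$ is lower semicontinuous, and $I_T=\{\Lambda_T=0\}$ is closed.

It suffices to find $T$ with $|\xi(T,b)|<1/4$ on $I_T$. Then $\Lambda_T$ is bounded away from zero on the compact set where $|\xi(T,b)|\ge1/4$. This gives (4), and Lemma 5 applies.

If no such $T$ exists, choose $T_j\to\infty$ and $(b_j,\theta_j)\in I_{T_j}$ with $|\xi(T_j,b_j)|\ge1/4$. The time average along the $j$th orbit over $[0,T_j]$ gives $I_T$ mass at least $1-T/T_j$. A weak limit of these averages is invariant and is carried by the compact, forward invariant set $I=\bigcap_TI_T$. By (6), it gives $\lambda$ a nonnegative integral. By ergodic decomposition, some ergodic measure $\hat\mu$ on $I$ has $\int\lambda\,d\hat\mu\ge0$.

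Its support $\hat\Omega$ satisfies $\hat S_t\hat\Omega=\hat\Omega$. Since $\hat\Omega\subset I$, it follows that $\zeta(0,b)=0$ whenever $(b,\theta)\in\hat\Omega$ and $\theta\in\Gamma$.

By ergodicity, either $x_1\ne x_2$ almost surely or $x_1=x_2$ almost surely. Project $\hat\mu$ to $(x_1,x_2,\theta)$ in the first case and to $(x_1,\nu,\theta)$ in the second. Proposition 10, applied to each component of $h$, gives $\zeta(0,b)=0$ almost surely. By continuity and invariance, $\zeta(t,b)=0$ on $\hat\Omega$ for all $t\ge0$.

Now take $u=w=v=0$ in the assumed i-iIOSS estimate, divide by $|\Delta x(0)|^r$ and pass to the closure. This gives
$$|\xi(t,b)|^r\le c\Big(e^{-\eta t}+\int_0^t|\zeta(\tau,b)|^r\,d\tau\Big)\qquad(b\in\mathcal B).$$
Thus $|\xi(T,b)|\le1/2$ on $\hat\Omega$ for large $T$. Integrating (6) yields $\int\lambda\,d\hat\mu<0$, a contradiction. ∎

### 4.2 Analysis of recurrent motions

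Fix $\mu$ and $\Omega$ as in Proposition 10, and let $\pi_i(z)=x_i$. Each $S_t$ is an analytic diffeomorphism onto an open subset of $\mathcal M$, and $S_t\Omega=\Omega$. By rational independence, the $\theta$-marginal of $\mu$ is Haar measure.

The set $\Omega$ may be fractal. We replace it locally by the smallest analytic manifold containing it, in analogy with a Zariski closure.

**Lemma 11.** There are $z_0\in\Omega$ and a connected analytic submanifold $V\ni z_0$ with the following properties. They persist when $V$ is shrunk to a connected open neighbourhood of $z_0$.

1. The set $\Omega\cap V$ is open in $\Omega$. The orbit of $z_0$ enters every nonempty open subset of $\Omega$ at arbitrarily large times.
2. On $V$, the maps $\pi_1,\pi_2$ have constant rank and $\theta$ is a submersion.
3. If $t\ge1$ and $S_tz_0\in V$, then $S_t$ maps a neighbourhood of $z_0$ in $V$ onto one of $S_tz_0$ in $V$. We call $t$ a *return time* and $S_tz_0$ a *return point*.
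4. An analytic function on $V$ that vanishes at all return points is zero.

**Proof.** Let $k$ be the least dimension of an analytic submanifold containing a nonempty open subset of $\Omega$. We first prove:

(∗) If a connected $k$-dimensional analytic submanifold contains a nonempty open subset $W$ of $\Omega$, then an analytic function on it that vanishes on $W$ is zero.

Otherwise, choose a point of $W$ where the order of vanishing $j$ is least. It satisfies $1\le j<\infty$. In a chart at that point, some derivative of order $j-1$ vanishes on $W$ and has nonzero differential. Its zero set is locally a submanifold of dimension $k-1$, which contradicts the choice of $k$.

Choose a small connected $V$ of dimension $k$ with $\Omega\cap V$ nonempty and open in $\Omega$. Since $\mu(V)>0$, the set $\theta(V)$ has positive Haar measure. By Sard's theorem, the maximal rank of $\theta|_V$ is $N+1$.

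Applying (∗) to a product of three minors shows that $\pi_1,\pi_2,\theta$ have their maximal ranks on a nonempty open subset of $\Omega\cap V$. By Birkhoff's theorem, this subset contains a point $z_0$ with the orbit property in item 1. Shrinking $V$ around $z_0$ gives item 2. Item 4 follows from (∗), because return points are dense in $\Omega\cap V$.

For item 3, both $S_tV$ and $V$ contain a neighbourhood of $S_tz_0$ in $\Omega$. By (∗), the local defining functions of each vanish on the other. Hence they coincide near that point. ∎

Write $\theta=\theta(z_0)+\vartheta$ on $V$, where $\vartheta:V\to\mathbb R^{N+1}$ and $\vartheta(z_0)=0$. For every return time,
$$\vartheta\circ S_t=\vartheta+\vartheta(S_tz_0)\quad\text{near }z_0\text{ in }V. \tag{7}$$
Put $\bar x=\pi_1(z_0)$. The next lemma expresses that a bounded motion in $\mathbb R^n$ cannot carry $n$ independent phases. Its last step is a local version of Weil's argument for one-parameter subgroups [17].

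**Lemma 12.** Suppose $\pi_1|_V$ is a submersion. Then there is no analytic chart $\sigma$ at $\bar x$, with $\sigma(\bar x)=0$, such that after shrinking $V$ every return time satisfies
$$\sigma\circ\varphi_t=\sigma+\sigma(\varphi_t\bar x)\quad\text{near }\bar x. \tag{8}$$

**Proof.** Suppose there is such a chart. Rescale it and use it to identify a neighbourhood of $\bar x$ with $B_4$. Let $C$ be the set of $c\in B_1$ such that $\varphi_t(x)=x+c$ near $0$ for some $t\ge1$. Since $\varphi_t$ is analytic on all of $\mathcal O$, this identity extends to $x\in B_3$. Hence $C$, and also its closure $\bar C$ in $B_1$, is closed under sums that remain in $B_1$.

There are return times $s_j\to\infty$ with translation vectors $c^{(j)}\to0$. If $c\in C$ has time $t$, then $\varphi_{s_j-t}(x+c)=x+c^{(j)}$ on $B_3$. Thus $c^{(j)}-c\in C$ for large $j$, and $-c\in\bar C$.

For every $\varepsilon>0$, the set $C\cap B_\varepsilon$ spans $\mathbb R^n$. Otherwise, a nonzero linear function of $\sigma\circ\pi_1$ would vanish at all return points near $z_0$. This contradicts Lemma 11(4), since $\pi_1$ is a submersion.

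Choose a basis $c_1,\dots,c_n$ in $C\cap B_\varepsilon$, with $n\varepsilon<1/2$. For $x\in B_{1/2}$, round the coordinates of the segment $[0,x]$ in this basis. This gives a walk from $0$ with steps $\pm c_i$ that stays within $n\varepsilon$ of the segment and ends within $n\varepsilon$ of $x$. The walk lies in $\bar C$. Letting $\varepsilon\to0$ gives $B_{1/2}\subset\bar C$.

The compact set $Z=\pi_1(\Omega)$ is the closure of the forward orbit of $\bar x$, so it contains $B_{1/2}$. Each point of $\overline{B_{1/4}}$ is sent into $B_{1/4}$ by some $\varphi_t$ with $t\ge1$. By compactness, we can take $t\le T$ for a fixed $T$. The orbit of $\bar x$ therefore meets $\overline{B_{1/4}}$ in every closed time interval of length $T$.

Passing to the closure, every point of $Z$ reaches $\overline{B_{1/4}}\subset\operatorname{int}Z$ within time $T$. Since $\varphi_t$ is injective and $\varphi_tZ=Z$, we have $\varphi_t^{-1}Z=Z$. Thus $Z$ is open, which is impossible for a nonempty compact subset of $\mathbb R^n$. ∎

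Define
$$E_i=\ker d(\pi_i|_V),\qquad L_i=d\vartheta\big(E_i(z_0)\big)\subset\mathbb R^{N+1}.$$
The space $L_i$ consists of the directions in which the clock phase can move within $V$ while $x_i$ stays fixed.

**Lemma 13.** After shrinking $V$, we have $d\vartheta(E_1(z))=L_1$ for all $z\in V$, and
$$\dim L_1\ge N+2-n. \tag{9}$$
For pairs, the same holds for $E_2$ and $L_2$.

**Proof.** Since $\pi_1\circ S_t=\varphi_t\circ\pi_1$, Lemma 11(3) and (7) give $d\vartheta(E_1)=L_1$ at every return point. Apply Lemma 11(4) to $\ell(d\vartheta(Y))$, where $\ell$ annihilates $L_1$ and $Y$ belongs to an analytic frame of $E_1$. This gives $d\vartheta(E_1)\subset L_1$ on $V$. Equality near $z_0$ follows from lower semicontinuity of rank.

The map $d\vartheta$ induces a surjection $T_{z_0}V/E_1\to\mathbb R^{N+1}/L_1$. Hence $\operatorname{codim}L_1\le\operatorname{rank}(\pi_1|_V)\le n$.

Suppose the codimension is $n$. Then $\pi_1|_V$ is a submersion. Let $Q:\mathbb R^{N+1}\to\mathbb R^n$ be linear with kernel $L_1$. The submersion $Q\vartheta$ is locally constant on the fibres of $\pi_1$, so $Q\vartheta=\sigma\circ\pi_1$ for an analytic chart $\sigma$. Now (7) gives (8), contrary to Lemma 12. This proves (9). For pairs, the roles of $x_1$ and $x_2$ can be exchanged. ∎

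We next transport all sampling constraints back to the single point $z_0$. For $\gamma\in\mathbb T^N$, define
$$\Psi_\gamma(\vartheta)=\vartheta_0+\psi(\gamma+\vartheta')-\psi(\gamma).$$

**Lemma 14.** Suppose $\delta g$ vanishes on $\Omega\cap\Sigma$ but not on $\Omega$. Then there is a set $\mathcal G\subset\mathbb T^N$ with two properties.

1. An analytic function on $\mathbb T^N$ that vanishes on $\mathcal G$ is zero.
2. For each $\gamma\in\mathcal G$, there are analytic functions $g_\gamma$ on $\mathcal O$ and $a_\gamma$ near $z_0$ in $V$ such that
$$\delta g_\gamma=a_\gamma\,\Psi_\gamma(\vartheta)\quad\text{near }z_0\text{ in }V,\qquad a_\gamma(z_0)\ne0. \tag{10}$$

**Proof.** Let $g^{(j)}$ be the $j$th Lie derivative of $g$ along $f_0$. If all $\delta g^{(j)}$ vanished on $\Omega\cap\Sigma$, then analyticity in time and (5) would make $\delta g$ vanish along all forward orbits from this set. These include a tail of the orbit of $z_0$, which is dense in $\Omega$.

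There is thus a first $j\ge1$ for which $\delta g^{(j)}$ does not vanish on $\Omega\cap\Sigma$. Replace $g$ by $g^{(j-1)}$. Then $\delta g$ still vanishes on $\Omega\cap\Sigma$, and its derivative along the flow is nonzero on a nonempty open subset $W$ of $\Omega\cap\Sigma$.

By transversality, flowing a nonempty open subset of $\Omega\cap\Sigma$ for a short time fills a nonempty open subset of $\Omega$. Hence the orbit of $z_0$ visits a dense subset of $W$. Let $\mathcal G$ consist of the $\theta'$-coordinates of these visits. The set
$$\{(-\psi(\gamma),\gamma)+s\bar\omega:\gamma\in\overline{\mathcal G},\ |s|\le1\}$$
contains the $\theta$-image of a nonempty open subset of $\Omega$, so it has positive Haar measure. Therefore $\overline{\mathcal G}$ has positive measure, which proves item 1.

For a visit $S_tz_0\in W$ with coordinate $\gamma$, put $g_\gamma=g\circ\varphi_t$. Near $z_0$, the hypersurface $S_t^{-1}\Sigma$ has equation $\Psi_\gamma(\theta-\theta(z_0))=0$. Let $\Pi$ be the local analytic projection onto it along the flow. By (5), $\delta g_\gamma\circ\Pi$ vanishes on $\Omega$ near $z_0$. By Lemma 11(4), it vanishes on $V$ near $z_0$.

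Thus $\delta g_\gamma$ vanishes on the regular hypersurface $\{\Psi_\gamma(\vartheta)=0\}$ of $V$, and is divisible by its defining function. Its derivative along the orbit of $z_0$, which lies locally in $V$, is nonzero. Hence $a_\gamma(z_0)\ne0$. ∎

### 4.3 Proof of Proposition 10

Suppose the conclusion fails, and take $\mathcal G$ from Lemma 14. Under either (a) or (b), the first derivatives of $\psi$ are linearly independent. This implies
$$E_1(z_0)\cap E_2(z_0)=\{0\}. \tag{11}$$
Indeed, let $Y$ lie in the intersection and put $e=d\vartheta(Y)$. Differentiating (10) along $Y$ gives $e_0+\nabla\psi(\gamma)^\top e'=0$ on $\mathcal G$, hence on $\mathbb T^N$. Averaging gives $e_0=0$, and independence gives $e'=0$. All components of $Y$ therefore vanish.

**Condition (b).** By (9), $\dim E_1\ge\dim L_1\ge n$. By (11), $d\pi_2$ is injective on $E_1(z_0)$. This is impossible for tangents, where $\pi_2$ takes values in $\mathbb S^{n-1}$.

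For pairs, we get $\dim E_i=\dim L_i=n$ for $i=1,2$, and $(x_1,x_2)$ are local coordinates on $V$. Write $z_0=(\bar x,\bar x')$ and $\vartheta=\vartheta(x_1,x_2)$. By Lemma 13, $\vartheta(\cdot,x_2)$ is a local diffeomorphism into a translate of $L_1$. In particular, $\sigma=\vartheta(\cdot,\bar x')$ is a chart with values in $L_1\cong\mathbb R^n$.

The implicit function theorem gives a locally unique analytic map $G$, with $G(z_0,\bar x)=\bar x$, such that
$$\vartheta\big(G(z,x),\pi_2z\big)=\vartheta(z)+\sigma(x). \tag{12}$$
We may take its domain to be $V\times B$, where $B$ is a ball about $\bar x$ containing $\pi_1(V)$.

If $z=S_tz_0$ is a return point, (7) shows that $G(z,\cdot)=\varphi_t$ near $\bar x$, and hence on $B$. Because $\varphi_t$ and $\varphi_s$ commute,
$$G(z,\pi_1\tilde z)=G(\tilde z,\pi_1z)$$
for any two return points. Applying Lemma 11(4) in each variable extends this identity to $V\times V$.

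Take $z=S_tz_0$ and $\tilde z=(x,\bar x')$. The left side is $\varphi_tx$. By (12), the image of the right side under $\sigma$ is $\sigma(x)+\sigma(\varphi_t\bar x)$. This is (8), which contradicts Lemma 12.

**Condition (a).** We derive a polynomial relation for $J\psi$ by counting Taylor coefficients, an idea that goes back to Hilbert's remarks on his thirteenth problem [18].

*Step 1: Choice of directions.* By (9), $\dim L_1\ge2$, and for pairs also $\dim L_2\ge2$. For pairs, $L_1$ and $L_2$ cannot be the same plane $L$. Otherwise, with $k=\dim V$, the space $d\vartheta^{-1}(L)$ would have dimension $k-N+1\le k-n+1$. But it contains $E_1\oplus E_2$, whose dimension is at least $(k-n)+2$.

For pairs, we can therefore choose linearly independent vectors $e_1,e_2\in L_1$ and $e_3\in L_2$. Complete them to a basis of $\mathbb R^{N+1}$, with coordinates $s_1,\dots,s_{N+1}$. Choose $0\ne e_*\in L_2$ with $s_3(e_*)=0$. For tangents, choose any basis with $e_1,e_2\in L_1$, and put $e_*=e_2$.

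*Step 2: Free coefficients of a hypersurface.* Let $\Psi$ be analytic near $0\in\mathbb R^{N+1}$, with $\Psi(0)=0$ and $\partial_{e_2}\Psi(0)\,\partial_{e_*}\Psi(0)\ne0$. Define scalar functions $A$ and $R$ by
$$\Psi(se_1+A(s)e_2)=0,\qquad A(0)=0,\qquad R(s)=\frac{\partial_{e_3}\Psi}{\partial_{e_*}\Psi}(se_1+A(s)e_2).$$
They are unchanged when $\Psi$ is multiplied by a nonvanishing function. Put
$$\Xi=\big(A'(0),\dots,A^{(n+1)}(0),R(0),\dots,R^{(n)}(0)\big)\in\mathbb R^{2n+2}.$$
For $\Psi=\vartheta_0+\chi(\vartheta')$, implicit differentiation expresses $\Xi$ as a rational map $\Xi(J)$ of $J=J\chi(0)$. A power of the nonzero polynomial
$$P_*(J)=\partial_{e_2}\Psi(0)\,\partial_{e_*}\Psi(0)$$
is a common denominator. All degrees are bounded in terms of $n$.

The image of this map has nonempty interior. To see this, choose a linear form $\ell$ with $\ell(e_2)=-1$ that is nonzero on $e_*$ and on the $\vartheta_0$-axis. Given polynomials $A,R$ with $A(0)=0$, set
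$$\Psi^0=A(s_1)-s_2+\sum_{j\ge4}\ell(e_j)s_j,\qquad \Psi=\Psi^0+s_3R(s_1)\,\partial_{e_*}\Psi^0.$$
If $(A'(0),R(0))$ is near $(\ell(e_1),\ell(e_3)/\ell(e_*))$, then $d\Psi(0)$ is near $\ell$. Thus $\Psi$ is a nonvanishing multiple of some $\vartheta_0+\chi(\vartheta')$, with $P_*\ne0$. Since $s_3(e_*)=0$, it has the prescribed $A$ and $R$.

*Step 3: The constraint imposed by the system.* By Lemma 13, $\vartheta$ maps the fibre of $\pi_1|_V$ through $z_0$ locally and submersively into $L_1$. Hence there is an analytic map $\iota$ from a neighbourhood of $0\in\mathbb R^2$ to $V$ with
$$\iota(0)=z_0,\qquad \pi_1\circ\iota\equiv\bar x,\qquad \vartheta(\iota(s_1,s_2))=s_1e_1+s_2e_2.$$
Let $\gamma\in\mathcal G$ satisfy $P_*(J\psi(\gamma))\ne0$. Let $A,R$ belong to $\Psi_\gamma$, and put $p=Dg_\gamma(\bar x)$, a row vector with $n$ entries.

For tangents, let $b=\pi_2\circ\iota$. Equation (10) gives
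$$p\,b(s,A(s))=0,\qquad p\,\partial_2b(0)\ne0.$$
The first $n+1$ entries of $\Xi$ are therefore rational functions of $p$.

For pairs, Lemma 13 provides analytic sections $Y_3,Y_*$ of $E_2$ with $d\vartheta(Y_j)=e_j$ for $j\in\{3,*\}$. Put $b_j=d\pi_1(Y_j)\circ\iota$. Differentiate (10) along $Y_j$ and evaluate at $\iota(s,A(s))$. The term $g_\gamma(x_2)$ has zero derivative along $Y_j$, and $\Psi_\gamma$ vanishes on this curve. We obtain $p\,b_j=a_\gamma\,\partial_{e_j}\Psi_\gamma$ there, so
$$R(s)=\frac{p\,b_3(s,A(s))}{p\,b_*(s,A(s))},\qquad p\,b_*(0)\ne0.$$
The last $n+1$ entries of $\Xi$ are therefore rational functions of $p$ and the first $n+1$ entries.

The maps $b,b_3,b_*$ do not depend on $\gamma$. In either case, $\Xi(J\psi(\gamma))$ is thus a value of one fixed rational map
$$(P_1/P_0,\dots,P_{2n+2}/P_0)$$
in only $2n+1$ variables, at a point where $P_0\ne0$. The polynomials $P_i$ come from at most $n+1$ differentiations of expressions linear in $p$. Their degrees have a bound $d_n$ depending only on $n$.

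*Step 4: Elimination.* Choose $l$, depending only on $n$, such that
$$\binom{l+2n+2}{2n+2}>\binom{ld_n+2n+1}{2n+1}.$$
On polynomials $H$ of degree at most $l$, the linear map $H\mapsto P_0^{\,l}H(P_1/P_0,\dots,P_{2n+2}/P_0)$ then has a nonzero kernel. Take $H\ne0$ in it and set
$$P(J)=P_*(J)^M H(\Xi(J)).$$
Here $M$ depends only on $n$ and is large enough that $P$ is a polynomial divisible by $P_*$. The degree of $P$ has a bound depending only on $n$, which we take as $D_n$.

By Step 2, $P\ne0$. By Step 3 and divisibility by $P_*$, the function $P(J\psi)$ vanishes on $\mathcal G$, hence on $\mathbb T^N$. This contradicts richness. ∎

## 5 Examples

**Daily sampling.** Take $n=6$ and one measurement per day on average, as in the simulation of [1]. With time in days and $p_1,\dots,p_{10}$ the first ten primes, define $t_j$ by
$$t_j+10^{-3}\sum_{i=1}^{10}\sin\big(2\pi\sqrt{p_i}\,t_j\big)=j.$$
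The numbers $1,\sqrt{p_1},\dots,\sqrt{p_{10}}$ are rationally independent, and $2\pi\cdot10^{-3}\sum_i\sqrt{p_i}<1$. This is therefore a clock, and every sample falls within 15 minutes of a fixed time of day.

By Theorem 9(b), it is safe in dimension six. By Theorem 6, deleting any one sinusoid makes it unsafe. A rich waveform needs only six base frequencies, and no waveform succeeds with five. We do not claim that the physiological model in [1] meets our hypotheses.

**Large inputs.** For any clock, let $\mathcal U$ be the range of $\omega^\top\nabla\psi$. On the closed unit disc of $\mathbb C$, consider
$$\dot x=\mathrm i(\omega_0+u)x,\qquad y=\operatorname{Im}x+v.$$
The angular speed lies between two positive constants. On windows of a fixed length, $\int|\operatorname{Im}\Delta x|^2$ therefore dominates a fixed multiple of $|\Delta x|^2$, and the system is exponentially i-iIOSS. For $u(t)=\frac{d}{dt}\psi(\omega t)$, however, the solutions from $0$ and $1$ have identical samples. The bound $\epsilon$ in Definition 4 cannot be omitted.

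**Smooth outputs.** Suppose $\max|\psi|<\pi$. On the unit circle, take $\dot x=\mathrm i\omega_0x$ and $h(x)=\chi(x)x$. Here $\chi\ge0$ is smooth, is not identically zero on the circle, and vanishes near the arc $|\arg x|\le\max|\psi|$. Continuous measurements separate points and tangent vectors, so the system is exponentially i-iIOSS by compactness and Lemma 5, whose proof does not use analyticity. Yet all initial states near $1$ produce zero samples. Analyticity cannot be replaced by smoothness.

## 6 Conclusion

For forward complete analytic systems on compact subsets of $\mathbb R^n$, with small inputs and process disturbances, exponential i-iIOSS can be preserved at any mean sampling rate. The least number of modulation frequencies that achieves this for all such systems is $n$. For sums of sinusoids it is $2n-2$. The proof does not quantify the estimator gains or the admissible disturbance size. Their dependence on the sampling rate and the modulation amplitude remains open.

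## Appendix A: Proof of Lemma 5

Let $F_t$ be the solution map of (1) for fixed signals $u,w_1$ bounded by $\epsilon$. Gronwall's inequality, applied to the state and variational equations, gives $F_t\to\varphi_t$ in $C^1$ on a compact neighbourhood of $\mathcal X$ as $\epsilon\to0$. The convergence is uniform in $t\in[0,T]$ and in the signals.

Consequently, the Lipschitz constants of $F_t-\varphi_t$ and $h\circ F_t-h\circ\varphi_t$ on $\mathcal X$ tend to zero. For nearby points this follows by integrating along a segment, and for the remaining pairs from uniform convergence.

The masses $\mathfrak m((0,T))$ are uniformly bounded. For small $\epsilon$, (4) therefore gives
$$|F_Tx_1-F_Tx_2|\le\tfrac13|x_1-x_2|+c_0\Big(\int_{(0,T)}|h(F_\tau x_1)-h(F_\tau x_2)|^2\,d\mathfrak m\Big)^{1/2}.$$
By Gronwall's inequality, replacing $w_1$ by $w_2$ in the second trajectory changes its state and noise-free output by at most a constant times $\int_0^T|\Delta w|\,d\tau$. Using $\Delta h=\Delta y-\Delta v$, squaring and applying the Cauchy–Schwarz inequality, we obtain
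$$|\Delta x(T)|^2\le\tfrac29|\Delta x(0)|^2+c_1\Big(\int_0^T|\Delta w|^2\,d\tau+\int_{(0,T)}\big(|\Delta y|^2+|\Delta v|^2\big)\,d\mathfrak m\Big).$$
The family $\mathfrak M$ is invariant under time shifts, so this estimate holds on every window $[jT,(j+1)T]$. Iterating it, and using Gronwall's inequality on the last incomplete window, gives (3) with $r=2$ and $e^{-\eta T}=2/9$. ∎
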